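# On the Effect of Depth on Temporal Extrapolation in Linear RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear recurrent layer trained by gradient descent from a symmetric initialization is known to extrapolate to long sequences, regardless of its width. Recurrent layers are usually stacked, and we ask which teachers a stack of $L$ wide layers extrapolates. We first show that if the teacher consists of $L$ copies of one symmetric layer with $n$ states, then fitting sequences of length $2n+1$ guarantees extrapolation. In particular, length three suffices for a memoryless teacher at every depth. We then prove a converse. Take any other teacher whose growth rate is below the spectral radius at initialization. With high probability, gradient flow from a wide random symmetric initialization does not converge to an extrapolating solution, unless the weight norms grow in proportion to the width. This holds however long the training sequences are. Of all the teachers covered by the single-layer theory, only the memoryless one keeps its guarantee when a second wide layer is added.

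## 1 INTRODUCTION

Recurrent neural networks (RNNs) are routinely trained on short sequences and applied to long ones. A wide RNN can fit short sequences in many ways, so its behavior on long ones depends on the implicit bias of the training algorithm.

Cohen-Karlik et al. (2022) identified such a bias in linear RNNs. Gradient descent (GD) preserves symmetry of the weights. A symmetric network that fits a memoryless teacher on sequences of length three satisfies a *complementary slackness* condition: the input is orthogonal to every eigenvector of the transition matrix with a nonzero eigenvalue. The transition matrix may remain large and unstable, yet the model extrapolates. Cohen-Karlik et al. (2023) extended the guarantee to symmetric teachers with $n$ states, trained on length $2n+1$.

Both results concern one layer, and it is natural to ask what happens when layers are stacked. One might expect little to change. GD preserves the symmetry of every layer, and a stack can represent any single-layer teacher by making its other layers memoryless.

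We find that depth changes the class of extrapolated teachers almost completely. At depth $L$, the guarantee holds for *perfect powers*, meaning stacks of $L$ identical symmetric layers. A memoryless teacher is a perfect power for every $L$. A teacher as simple as the impulse response $2^{-j}$ is not a perfect power for any $L\ge2$.

For such teachers we show that the training dynamics avoid the extrapolating solutions, a stronger statement than the existence of bad solutions. Consider wide layers initialized with the symmetric part of a Gaussian Xavier matrix, and a run that fits the teacher $2^{-j}$ with bounded weights. One layer extrapolates exactly. With two layers, the error at lag $j$ exceeds $1.4^j$ for infinitely many $j$, with high probability.

The reason is a conflict between layers. Unless the teacher is a perfect power, the layers must divide it unevenly. There is then an interval of eigenvalues on which a gradient that damps the spurious modes of one layer amplifies those of another. Complementary slackness cannot be reached in both.

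The paper is organized as follows. Section 2 reviews related work and Section 3 defines the model. Section 4 proves the extrapolation guarantees. Section 5 establishes a constraint on the limits of gradient flow, and Section 6 uses it to prove the converse. The Supplementary treats parallel channels.

## 2 RELATED WORK

The closest works are Cohen-Karlik et al. (2022, 2023), whose exact extrapolation theorems correspond to the case $L=1$ of our Theorem 4.1. The second paper introduced the link to moment problems. Emami et al. (2021) study a single layer in the kernel regime.

Failures of implicit bias in single recurrent layers have been traced to special training examples (Slutzky et al., 2024) and to large learning rates (Kamber and Parhi, 2026). The failure we prove occurs with the population loss and infinitesimal steps. Depth in recurrent models has been studied for expressiveness (Bao et al., 2025; Lizaire et al., 2026) and learning dynamics (Smékal et al., 2024). We are not aware of an earlier characterization of the teachers that a deep RNN extrapolates.

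Several of our tools are classical. Lemma 3.2 is the Markov–Krein exponential representation, and Section 4 applies the uniqueness argument of Markov's moment problem (Krein and Nudelman, 1977; Kerov, 1998). Lemma 6.1 combines a reduction in width with the method of Kurdyka (1998) and D'Acunto and Kurdyka (2021) for bounding the length of gradient trajectories.

The proof of Theorem 5.1 tracks a weighted sum of logarithms. Such quantities are conserved in diagonal linear networks (Woodworth et al., 2020) and are used to rule out extinction in population dynamics (Hofbauer and Sigmund, 1998). In our setting eigenvalues and eigenvectors move, and eigenvalues may merge in the limit, so both the logarithms and their weights need to be adapted.

## 3 DEEP LINEAR RECURRENT NEURAL NETWORKS

A *stack* $\Theta=(A_l,B_l,C_l)_{l=1}^L$ consists of $L$ single-input single-output layers, each feeding the next. Layer $l$ has width $d_l$ and maps an input $x_t$ to an output $y_t$ by
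$$s_{t+1}=A_ls_t+B_lx_{t+1},\qquad y_t=C_ls_t,\qquad s_0=0 .$$
Its transfer function is $H_l(z)=\sum_{j\ge0}C_lA_l^jB_l\,z^j$. The stack has transfer function $H=\prod_lH_l=\sum_jh_jz^j$, and *growth rate* $\limsup_j|h_j|^{1/j}$.

The teacher is a linear time-invariant system with transfer function $H^*=\sum_jh_j^*z^j$. For white inputs of length $k$, the population squared loss on the last output is
$$\mathcal L(\Theta)=\frac12\sum_{j=0}^{k-1}(h_j-h_j^*)^2 .$$
The stack **extrapolates** if $H=H^*$. We consider both GD and gradient flow (GF), $\dot\Theta=-\nabla\mathcal L(\Theta)$.

A stack is **symmetric** if $A_l=A_l^\top$ and $C_l=B_l^\top$ for all $l$. Its *size* is $\max_l\max(\|A_l\|_2,\|B_l\|)$. A symmetric stack has $h_0=\prod_l\|B_l\|^2$, which is positive unless $H=0$. We therefore assume $h_0^*>0$. We also assume $k\ge3$ throughout.

Let $J(\Theta)$ be the Jacobian of $(h_0,\dots,h_{k-1})$, so that $\nabla\mathcal L=J^\top r$ for the residual $r=(h_j-h_j^*)_{j<k}$. For any $r\in\mathbb R^k$ and power series $F=\sum_j f_jz^j$, write $\langle r,F\rangle=\sum_{j<k}r_jf_j$. Define the polynomials
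$$P_l(x)=\Big\langle r,\ \frac{\prod_{m\ne l}H_m(z)}{1-xz}\Big\rangle=\sum_{j<k}p_{l,j}x^j .$$
If $h_0\neq0$, the map $r\mapsto P_l$ is triangular with nonzero diagonal, hence invertible.

**Lemma 3.1.** *At a symmetric stack, the components of $J^\top r$ along $A_l$, $B_l$ and $C_l$ are, respectively,*
$$\sum_{a+b\le k-2}p_{l,a+b+1}\,A_l^aB_lB_l^\top A_l^b,\qquad P_l(A_l)B_l,\qquad \big(P_l(A_l)B_l\big)^\top. \tag{1}$$
*Consequently GD, and every flow $\dot\Theta=-J(\Theta)^\top r(t)$ with $r$ continuous, preserve symmetry.*

*Proof.* The derivative of $\langle r,H\rangle$ with respect to the scalar $C_lA_l^jB_l$ is $p_{l,j}$, so (1) follows from the chain rule. The first expression is a symmetric matrix and the other two are transposes. Thus $J^\top r$ lies in the linear space of symmetric stacks. ∎

For a symmetric layer with orthonormal eigenvectors $v_i$ and eigenvalues $\lambda_i$, set $u_i=v_i^\top B_l$ and $\mu_l=\sum_iu_i^2\delta_{\lambda_i}$. Then $H_l(z)=\int(1-yz)^{-1}d\mu_l(y)$.

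We call an eigenvalue **active** if it is an atom of $\mu_l$, and **silent** otherwise. The **order** of a layer is its number of distinct active eigenvalues. Complementary slackness says that all nonzero eigenvalues are silent. We also define
$$G_l(x)=\int\frac{d\mu_l(y)}{x-y},\qquad \sigma_l(x)=\operatorname{sgn}G_l(x).$$
The next lemma shows that stacking layers amounts to adding their sign functions $\sigma_l$.

**Lemma 3.2.** *If a symmetric layer has order $n\ge1$, then $\sigma_l$ changes sign exactly $2n-1$ times, and*
$$\log\frac{H_l(z)}{H_l(0)}=\frac12\sum_{j\ge1}z^j\int x^{j-1}\big(\operatorname{sgn}x-\sigma_l(x)\big)\,dx. \tag{2}$$
*The growth rate of a symmetric stack with $h_0>0$ is the largest modulus of an active eigenvalue.*

*Proof.* Let $a_1<\dots<a_n$ be the active eigenvalues. On $(a_i,a_{i+1})$ the function $G_l$ decreases from $+\infty$ to $-\infty$, so it has one zero $\zeta_i$ there. Hence
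$$H_l(z)=\frac{G_l(1/z)}{z}=H_l(0)\,\frac{\prod_{i<n}(1-\zeta_iz)}{\prod_{i\le n}(1-a_iz)} .$$
The coefficient of $z^j$ in the logarithm is $(\sum_i a_i^j-\sum_i\zeta_i^j)/j$. The function $\operatorname{sgn}-\sigma_l$ has bounded support, and its derivative is $2(\delta_0+\sum_i\delta_{\zeta_i}-\sum_i\delta_{a_i})$. Integration by parts gives (2).

For the last claim, each $\zeta_i$ lies strictly between two active eigenvalues. An active eigenvalue of largest modulus in the stack therefore cannot be cancelled by a zero of any layer. ∎

Suppose two symmetric stacks of depth $L$, with sign functions $\sigma_l$ and $\sigma_l^*$, share $h_0>0$ and $h_1,\dots,h_{k-1}$. Their logarithms agree up to order $z^{k-1}$. By (2),
$$\int Q(x)\sum_{l=1}^L\big(\sigma_l^*(x)-\sigma_l(x)\big)\,dx=0\quad\text{for every polynomial } Q \text{ of degree at most } k-2. \tag{3}$$

## 4 PERFECT POWERS GUARANTEE EXTRAPOLATION

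We begin with the teachers for which the single-layer guarantee survives.

**Theorem 4.1.** *Let $H^*=F^L$, where $F$ is the transfer function of a symmetric layer of order $n$, and let $k\ge2n+1$. Then every symmetric stack with zero loss extrapolates, whatever its widths, and each $H_l$ is a positive multiple of $F$. In particular, this applies to any zero-loss limit of GD from a symmetric initialization.*

*Proof.* View the teacher as a stack whose layers all have the sign function $\sigma^*$ of $F$. Choose a polynomial $Q$ of degree $2n-1\le k-2$ with $\operatorname{sgn}Q=\sigma^*$ almost everywhere. Each function $Q(\sigma^*-\sigma_l)$ is nonnegative, and by (3) their integrals sum to zero. Hence $\sigma_l=\sigma^*$ almost everywhere. By (2), $H_l/H_l(0)=F/F(0)$ for all $l$. Since $h_0=h_0^*$, we get $H=F^L$. ∎

For a memoryless teacher, $F$ is constant and $n=1$. Length three then forces $A_lB_l=0$ in every layer. In general the teacher may have $nL$ states, while the required length does not depend on $L$.

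The same argument shows that a single wide layer causes no difficulty.

**Proposition 4.2.** *Let $L\ge2$ and let the teacher be one symmetric layer of order $n$. If $k\ge2(n+d_2+\dots+d_L)+1$, then every symmetric stack with zero loss extrapolates, regardless of $d_1$.*

*Proof.* Pad the teacher with $L-1$ identity layers, whose sign function is $\operatorname{sgn}$. Put $\tau=\sum_l\sigma_l^*-\sum_{l\ge2}\sigma_l$. Away from its jumps, $\tau$ takes odd integer values. It has at most $2n+\sum_{l\ge2}(2d_l-1)\le k-2$ jumps.

Choose $Q$ of degree at most $k-2$ with $\operatorname{sgn}Q=\operatorname{sgn}\tau$ almost everywhere. Since $|\tau|\ge|\sigma_1|$, we have $Q(\tau-\sigma_1)\ge0$. Equation (3) gives $\tau=\sigma_1$, and (2) then gives $H=H^*$. ∎

## 5 IMPLICIT BIAS OF GRADIENT FLOW

To extrapolate, a wide stack must silence its spurious eigenvalues. Theorem 5.1 below limits which eigenvalues can be silenced together.

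A symmetric stack is **controllable** if no eigenvector of any $A_l$ is orthogonal to $B_l$. Equivalently, each layer has simple eigenvalues, all active. Almost every symmetric stack is controllable. The **label** of a silent eigenvalue $x$ of layer $l$ is $\sigma_l(x)$.

We allow an arbitrary residual $r(t)$, so the theorem does not depend on the teacher or on the choice of loss.

**Theorem 5.1.** *Let $r:[0,\infty)\to\mathbb R^k$ be continuous. Let $\Theta(t)$ solve $\dot\Theta=-J(\Theta)^\top r(t)$ from a symmetric controllable initialization. Suppose the trajectory has finite length and its limit $\bar\Theta$ has $h_0>0$. Then:*

*(i) If $\bar\Theta$ has a silent eigenvalue, every layer of $\bar\Theta$ has order at most $(k-1)/2$.*

*(ii) There are no silent eigenvalues $x_1<\dots<x_k$ of $\bar\Theta$, taken from any of its layers, whose labels alternate between $+1$ and $-1$.*

*Proof.* The proof has three steps. We attach to each silent eigenvalue a quantity that must diverge, compute its rate of change at the limit, and show that a positive combination of these quantities stays bounded.

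**Step 1: a diverging quantity.** Fix a layer and drop its index.

Controllability holds at every finite time. Indeed, for a fixed vector $v$ and scalar $x$, put $w(t)=(v^\top B,\,(A-x)v)$. On a compact time interval, $v^\top A^aB=O(\|w\|)$ for each $a<k$, so (1) gives $\|\dot w\|=O(\|w\|)$. If $w$ vanishes at some time, it therefore vanishes at time zero.

Thus the eigenvalues remain simple and the $u_i$ remain nonzero. We write $P[\cdot,\cdot]$ and $P[\cdot,\cdot,\cdot]$ for divided differences. By (1), $v_i^\top\dot Av_j=-P[\lambda_i,\lambda_j]u_iu_j$. First-order perturbation theory gives
$$\dot\lambda_i=-P'(\lambda_i)u_i^2,\qquad -\frac{\dot u_i}{u_i}=P(\lambda_i)+\sum_{j\ne i}\frac{P[\lambda_i,\lambda_j]\,u_j^2}{\lambda_i-\lambda_j}. \tag{4}$$

Let $x$ be a silent eigenvalue of the limit, and let $I$ index the eigenvalues of this layer that converge to $x$. Define
$$\ell(t)=-\sum_{i\in I}\log|u_i|-\sum_{i,j\in I,\ i<j}\log|\lambda_i-\lambda_j| .$$
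This is finite at finite times, and $\ell(t)\to\infty$ because $u_i\to0$ for $i\in I$. By the first equation in (4),
$$\frac{P[\lambda_i,\lambda_j]\,u_j^2}{\lambda_i-\lambda_j}=P[\lambda_i,\lambda_j,\lambda_j]\,u_j^2-\frac{\dot\lambda_j}{\lambda_i-\lambda_j}.$$
Summed over distinct $i,j\in I$, the last terms cancel the derivative of the second sum in $\ell$. For $i\in I$ and $j\notin I$ they are $O(\|\dot\Theta\|)$, because these gaps stay bounded away from zero. Hence, for large $t$,
$$\dot\ell=\Lambda(\Theta)\cdot r+O(\|\dot\Theta\|), \tag{5}$$
where the vector $\Lambda(\Theta)\in\mathbb R^k$ is defined by
$$\Lambda(\Theta)\cdot r=\sum_{i\in I}\Big(P(\lambda_i)+\int P[\lambda_i,y,y]\,d\mu(y)-\tfrac12P''(\lambda_i)u_i^2\Big). \tag{6}$$

Let $E$ be the spectral projector of $A$ onto the eigenvalues near $x$. The right side of (6) is a polynomial in the coefficients of $P$ and in the quantities $\operatorname{tr}(EA^a)$, $B^\top A^aB$ and $B^\top EA^aB$. Thus $\Lambda$ is smooth on a neighborhood of $\bar\Theta$ in the space of symmetric stacks, even if $x$ is a multiple eigenvalue.

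**Step 2: the rates at the limit.** In this step everything is evaluated at $\bar\Theta$. Let $\mathcal N=\ker J(\bar\Theta)^\top$ and take $r\in\mathcal N$. By (1), both $P_l$ and $P_l'$ vanish at every active eigenvalue of layer $l$. For a silent eigenvalue $x$ of that layer, (6) becomes
$$\Lambda\cdot r=|I|\,P_l(x)\Big(1+\int\frac{d\mu_l(y)}{(x-y)^2}\Big).$$

The polynomials $P_l$ of different layers are related. Put $Q(x)=\langle r,\,zH(z)/(1-xz)\rangle$, a polynomial of degree at most $k-2$. The identity
$$\frac{z}{(1-xz)(1-yz)}=\frac1{x-y}\Big(\frac1{1-xz}-\frac1{1-yz}\Big)$$
shows that, for every $l$,
$$Q(x)=\int P_l[x,y]\,d\mu_l(y)=P_l(x)\,G_l(x). \tag{7}$$
Consequently, if $x$ has a nonzero label, there is $c>0$ such that
$$\Lambda\cdot r=c\,\sigma_l(x)\,Q(x)\qquad\text{for all } r\in\mathcal N. \tag{8}$$
The same polynomial $Q$ thus drives all layers, with signs given by the labels.

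**Step 3: a bounded combination.** We claim that no nonempty family of silent eigenvalues, with associated quantities $\ell_i$ and $\Lambda_i$, has both of the following properties:

- (a) For some weights $\bar\alpha_i>0$, the vector $\sum_i\bar\alpha_i\Lambda_i(\bar\Theta)$ is orthogonal to $\mathcal N$.
- (b) No nonzero $r\in\mathcal N$ is orthogonal to all the $\Lambda_i(\bar\Theta)$.

Suppose such a family exists, and consider the linear map
$$T_\Theta(\alpha,\beta)=\sum_i\alpha_i\Lambda_i(\Theta)-J(\Theta)\beta .$$
By (b), $T_{\bar\Theta}$ is onto $\mathbb R^k$. By (a), its kernel contains some $(\bar\alpha,\bar\beta)$. The rank of $T_\Theta$ is constant near $\bar\Theta$. Projecting $(\bar\alpha,\bar\beta)$ orthogonally onto $\ker T_\Theta$ therefore gives smooth functions $\alpha(\Theta)$ and $\beta(\Theta)$, with each $\alpha_i$ bounded below by a positive constant.

Let $\Phi=\sum_i\alpha_i(\Theta)\ell_i$. For large $t$ all $\ell_i$ are positive, and $\Phi\to\infty$. However,
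$$\sum_i\alpha_i\Lambda_i\cdot r=\beta\cdot J^\top r=-\beta\cdot\dot\Theta ,$$
so (5) gives, for some constant $c'$,
$$\dot\Phi=\sum_i\dot\alpha_i\ell_i+O(\|\dot\Theta\|)\le c'\,\|\dot\Theta\|\,(1+\Phi).$$
The trajectory has finite length, so Grönwall's inequality shows that $\Phi$ is bounded. This contradiction proves the claim.

To prove (i), note that if $\mathcal N=\{0\}$ then any single silent eigenvalue satisfies (a) and (b). So there is a nonzero $r\in\mathcal N$. Each $P_l$ is then a nonzero polynomial of degree at most $k-1$ with a double zero at every active eigenvalue of layer $l$.

To prove (ii), suppose such $x_1<\dots<x_k$ exist. Since $\deg Q\le k-2$,
$$\sum_{i=1}^k\frac{Q(x_i)}{\prod_{j\ne i}(x_i-x_j)}=0 .$$
The denominators alternate in sign, as do the labels, so (8) gives (a). If $r\in\mathcal N$ is orthogonal to all the $\Lambda_i$, then $Q$ has $k$ zeros and vanishes identically. By (7) we get $P_1=0$, hence $r=0$. Thus (b) also holds, contradicting the claim. ∎

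When all layers share a sign function, as in Theorem 4.1, the labels change sign at most $2n-1$ times, and (ii) is no obstacle at any width. When two layers have opposite signs on an interval, every interleaving of their silent eigenvalues there adds an alternation.

## 6 EXTRAPOLATION FAILS FOR OTHER TEACHERS

To apply Theorem 5.1 we need two facts: training cannot clear an interval of the eigenvalues of a wide layer, and the layers must disagree on an interval that does not shrink with the width.

**Lemma 6.1.** *There is a constant $\kappa$, depending only on $L$, $k$ and the teacher, such that every symmetric GF trajectory whose size stays at most $M$ has length at most $\kappa M$, whatever its widths.*

*Proof.* Compress each layer to $\operatorname{span}(B_l,\dots,A_l^{k-1}B_l)$ and pad with zeros to width $k$. This does not increase the size, and it preserves the vectors $A_l^jB_l$ for $j<k$ up to an isometry. By (1), it preserves $\mathcal L$ and $\|\nabla\mathcal L\|$.

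Let $\mathcal S_M$ be the compact set of symmetric stacks of width $k$ and size at most $M$. Put
$$\varphi_M(v)=\min\{\|\nabla\mathcal L(\Theta)\|:\Theta\in\mathcal S_M,\ \mathcal L(\Theta)=v\},$$
with $\varphi_M(v)=\infty$ if the set is empty. Since $\dot{\mathcal L}=-\|\nabla\mathcal L\|^2$, a trajectory of any width satisfies
$$\text{length}\le\int_0^{\mathcal L(\Theta(0))}\frac{dv}{\varphi_M(v)} \tag{9}$$
for as long as its size is at most $M$.

We use two standard facts of semialgebraic geometry (van den Dries, 1998). First, a minimizer $\gamma_M(v)$ in the definition of $\varphi_M(v)$ can be chosen semialgebraically in $(M,v)$. Second, up to finitely many points, the domain of $\gamma_M$ is a union of at most $m$ open intervals on which every coordinate is $C^1$ and monotone, with $m$ independent of $M$.

All coordinates lie in $[-M,M]$, so $\int\|\gamma_M'\|\,dv\le\kappa M$ for a constant $\kappa$. Differentiating $\mathcal L(\gamma_M(v))=v$ gives $1/\varphi_M(v)\le\|\gamma_M'(v)\|$ on these intervals. Together with (9), this proves the lemma. ∎

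The following condition says that the training data are not those of Theorem 4.1:

**(∗)** There is no symmetric layer $F$ of order at most $(k-1)/2$ with $H^*\equiv F^L \pmod{z^k}$.

**Lemma 6.2.** *Assume (∗) and let $\varrho>0$. There is $\delta>0$ with the following property. Consider a symmetric stack with zero loss, whose layers have order at most $(k-1)/2$ and whose active eigenvalues lie in $[-\varrho,\varrho]$. Then there are layers $l,m$ and an open subinterval of $[-\varrho,\varrho]$ of length $\delta$ on which $G_l$ and $G_m$ are finite and $G_l>0>G_m$.*

*Proof.* Otherwise there is a sequence of such stacks in which the longest interval of this kind shrinks to zero. The poles and zeros of $G_1$ and $G_l$ cut $[-\varrho,\varrho]$ into at most $2k$ intervals, and $\sigma_1=\sigma_l$ outside $[-\varrho,\varrho]$. Hence $\int|\sigma_l-\sigma_1|\to0$ for every $l$.

Along a subsequence, $\mu_1/\mu_1(\mathbb R)$ converges to a probability measure with at most $(k-1)/2$ atoms. Let $F$ be its transfer function. By (2), every $H_l/H_l(0)$ converges to $F$ coefficientwise. Thus $H^*\equiv h_0^*F^L\pmod{z^k}$, contradicting (∗). ∎

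We can now show that a wide stack which fits the data retains the long memory of its initialization.

**Theorem 6.3.** *Assume (∗) and let $0<\varrho<R$. There are $\epsilon,K>0$ such that the following holds for all widths and all $M>0$. Let the initialization be symmetric and controllable, and suppose every open subinterval of $[-R,R]$ of length $\epsilon$ contains more than $KM$ eigenvalues of each $A_l(0)$. If the size stays at most $M$ along GF, then GF converges, and its limit has either positive loss or growth rate greater than $\varrho$.*

*Proof.* Take $\epsilon=\frac13\min(\delta/k,\,R-\varrho)$ and $K=\sqrt k\,\kappa/\epsilon$. By Lemma 6.1, the trajectory has finite length and a limit $\bar\Theta$.

By (1), $\dot A_l$ has rank at most $k$. The velocities $\dot\lambda_i$ are its diagonal entries in an orthonormal basis, so $\sum_i|\dot\lambda_i|\le\sqrt k\,\|\dot A_l\|_F$. The eigenvalues of a layer therefore travel a total distance of at most $\sqrt k\,\kappa M$, and at most $KM$ of them move by $\epsilon$ or more. By considering middle thirds, we see that every open subinterval of $[-R,R]$ of length $3\epsilon$ contains an eigenvalue of every layer of $\bar\Theta$.

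Suppose $\bar\Theta$ has zero loss and growth rate at most $\varrho$. By Lemma 3.2, all its active eigenvalues lie in $[-\varrho,\varrho]$. The interval $(\varrho,R)$ contains an eigenvalue, which must be silent. By Theorem 5.1(i), every layer has order at most $(k-1)/2$.

Lemma 6.2 now provides layers $l,m$ and an interval of length $\delta$. Split it into $k$ equal open pieces, and choose one eigenvalue from each piece, alternately from layer $l$ and layer $m$. These eigenvalues are silent, because $G_l$ and $G_m$ are finite there. Their labels alternate, contradicting Theorem 5.1(ii). ∎

For a random initialization of width $d$, take $A_l(0)=\frac{R}{\sqrt8}(W_l+W_l^\top)$, where $W_l$ has independent centered Gaussian entries of variance $1/d$. Draw $B_l(0)=C_l(0)^\top$ independently from any distribution with a density. The symmetric part of a Xavier matrix corresponds to $R=\sqrt2$.

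**Corollary 6.4.** *Suppose the teacher has growth rate less than $R$ and does not satisfy the hypothesis of Theorem 4.1. Fix $\varrho$ strictly between its growth rate and $R$. There is $c>0$ such that, with probability tending to one as $d\to\infty$, GF either exceeds size $cd$ at some time or converges to a stack that does not extrapolate.*

*If the teacher is realized by some symmetric stack of depth $L$, then in the second case the limit either has positive loss or satisfies*
$$\limsup_{j\to\infty}|h_j-h_j^*|^{1/j}>\varrho .$$

*Proof.* A trajectory of bounded size converges, by Lemma 6.1.

Suppose first that (∗) fails, and let $F$ be a layer violating it. By Theorem 4.1, every symmetric stack with zero loss has $H=F^L$, and $F^L\neq H^*$ by assumption. So no symmetric stack extrapolates, and in particular none realizes the teacher.

Suppose next that (∗) holds. The initialization is controllable almost surely. By Wigner's theorem, the empirical eigenvalue distribution of each $A_l(0)$ converges in probability to the semicircle law on $[-R,R]$. Hence for some $c_1>0$, with probability tending to one, every open subinterval of length $\epsilon$ contains more than $c_1d$ eigenvalues of each layer. Apply Theorem 6.3 with $M=c_1d/K$. A sequence with growth rate above $\varrho$ keeps that rate when $h^*$ is subtracted. ∎

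A single symmetric layer with memory has a simple pole, whereas every pole of $F^L$ has order $L$. So for $L\ge2$, both conclusions apply to every such teacher with growth rate below $R$, at every training length. For $L=1$, the corollary shows that length $2n+1$ is needed for typical wide initializations, and not only in the worst case.

Our last result makes no assumption on the trajectory. It shows that fitting the data and then diverging does occur, even from initializations arbitrarily close to a perfect solution.

**Corollary 6.5.** *Suppose the teacher is realized by a symmetric stack of depth $L$ and does not satisfy the hypothesis of Theorem 4.1. For every $\varrho>0$ and all large $d$, there is an extrapolating symmetric stack of width $d$ with the following property. From almost every symmetric initialization near it, GF converges to zero loss, and the limit has growth rate greater than $\varrho$.*

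*Proof.* As in the previous proof, (∗) holds. Let $R=\varrho+1$, and let $M-2$ exceed both $R$ and the size of the given realization. Enlarge each layer by a diagonal block with entries in $[-R,R]$ and zero input weights. Choose the entries so densely that the spectral condition of Theorem 6.3 holds throughout a neighborhood of the resulting stack.

By the proof of Lemma 6.1, there is $v_0>0$ such that $\varphi_M>0$ on $(0,v_0]$ and $\int_0^{v_0}dv/\varphi_M(v)<1$. Nearby initializations have size below $M-1$ and loss below $v_0$. By (9), their trajectories never reach size $M$, and so converge to critical points. These have zero loss by the choice of $v_0$. Theorem 6.3 applies to every such initialization that is controllable. ∎

## 7 CONCLUSIONS

We studied which teachers are extrapolated by a stack of wide symmetric linear RNNs. Perfect powers are extrapolated from a training length independent of both width and depth. For other teachers, the layers must take opposite signs on an interval, which prevents gradient flow from silencing their spurious eigenvalues together. The success of complementary slackness on memoryless teachers carries over to every depth, while the single-layer bias towards few states does not.

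Our negative results are proved for gradient flow. For random initialization they leave open the possibility that the size grows to order $d$ during training, and we do not prove that zero loss is reached. They bound the exponential rate of the error but not the constant in front of it. Extending the analysis to non-linearities, or to channel mixing between layers, is a natural next step.

## References

Bao, Z., Yu, P., Jiang, H., and Li, Q. (2025). The effect of depth on the expressivity of deep linear state-space models. arXiv preprint.

Cohen-Karlik, E., Ben David, A., Cohen, N., and Globerson, A. (2022). On the implicit bias of gradient descent for temporal extrapolation. *AISTATS*.

Cohen-Karlik, E., Menuhin-Gruman, I., Giryes, R., Cohen, N., and Globerson, A. (2023). Learning low dimensional state spaces with overparameterized recurrent neural nets. *ICLR*.

D'Acunto, D. and Kurdyka, K. (2021). Bounding the length of gradient trajectories. *Annales Polonici Mathematici*.

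van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Emami, M., Sahraee-Ardakan, M., Pandit, P., Rangan, S., and Fletcher, A. K. (2021). Implicit bias of linear RNNs. *ICML*.

Hofbauer, J. and Sigmund, K. (1998). *Evolutionary Games and Population Dynamics*. Cambridge University Press.

Kamber, A. and Parhi, R. (2026). Large learning rates impair length generalization. arXiv:2611.35584.

Kerov, S. (1998). Interlacing measures. In *Kirillov's Seminar on Representation Theory*. American Mathematical Society.

Krein, M. G. and Nudelman, A. A. (1977). *The Markov Moment Problem and Extremal Problems*. American Mathematical Society.

Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*.

Lizaire, M., Rizvi-Martel, M., Dupuis, É., and Rabusseau, G. (2026). On the role of depth in the expressivity of RNNs. arXiv:2604.02201.

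Slutzky, Y., Alexander, Y., Razin, N., and Cohen, N. (2024). The implicit bias of structured state space models can be poisoned with clean labels. arXiv preprint.

Smékal, J., Smith, J. T. H., Kleinman, M., Biderman, D., and Linderman, S. W. (2024). Towards a theory of learning dynamics in deep state space models. arXiv preprint.

Woodworth, B., Gunasekar, S., Lee, J. D., Moroshko, E., Savarese, P., Golan, I., Soudry, D., and Srebro, N. (2020). Kernel and rich regimes in overparametrized models. *COLT*.

## SUPPLEMENTARY MATERIAL

### A Multiple Channels

Consider a fixed number of stacks of depth $L$ that receive the same input and whose outputs are summed. Lemmas 3.1 and 6.1 hold for this network with the same proofs. The bias towards poles of order $L$ persists.

**Theorem A.1.** *(i) If $H^*=\sum_{i=1}^nw_i(1-a_iz)^{-L}$ with $w_i>0$ and distinct real $a_i$, and $k\ge2n+1$, then every symmetric network with zero loss extrapolates.*

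*(ii) If $H^*$ is rational, has growth rate less than $R$, and has a finite pole of order different from $L$, then the first conclusion of Corollary 6.4 holds for the network.*

*Proof.* For $\omega$ uniform on the probability simplex in $\mathbb R^L$, the Feynman parameter identity states that
$$\prod_{l=1}^L(1-y_lz)^{-1}=\mathbb E\Big(1-z\sum_{l=1}^L\omega_ly_l\Big)^{-L}.$$
Integrating over $y_l\sim\mu_l$ and summing over stacks gives a positive measure $\nu$ with
$$h_j=\binom{j+L-1}{j}\int x^j\,d\nu(x).$$

In case (i), $\nu$ shares its first $2n+1$ moments with $\sum_iw_i\delta_{a_i}$. Hence $\int\prod_i(x-a_i)^2d\nu=0$, so $\nu$ is supported on the $a_i$. Its first $n$ moments then determine the weights.

In case (ii), fix $\varrho$ strictly between the teacher's growth rate and $R$. In an extrapolating network, discard the stacks with zero output. The support of $\nu$ contains every active eigenvalue of the remaining stacks, and its largest modulus is the growth rate. All these eigenvalues therefore lie in $[-\varrho,\varrho]$.

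Now consider extrapolating networks whose remaining layers have order at most $(k-1)/2$. There is $\delta>0$ such that each has a stack with two layers of opposite sign on an interval of length $\delta$, as in Lemma 6.2. Otherwise, the compactness argument of that lemma, applied to every stack, would give $H^*=\sum_cg_cF_c^L$ with $g_c\in[0,h_0^*]$ and symmetric layers $F_c$. Every finite pole of this sum has order exactly $L$, since the leading coefficients have the same sign. This contradicts the assumption on $H^*$.

Finally, Theorem 5.1 allows an arbitrary residual, so it applies to each remaining stack separately. The proof of Theorem 6.3, with this $\delta$, rules out an extrapolating limit. The probability estimate is the same as in Corollary 6.4. ∎
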